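\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\Cs}{\mathscr{C}_\ast}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[2]{|#1\rangle\langle #2|}

\title{Optimal Convergence Rates to Invariant States of Quantum Systems under a Lyapunov Drift Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the density operator of an open quantum system must converge when an operator $V\geq1$ with compact resolvent satisfies the drift inequality $\cL(V)\leq-\varphi(V)+\zeta$. We assume that the generator has no nonzero purely imaginary eigenvalue, which is automatic when the invariant state is unique. For concave, unbounded, sublinear $\varphi$, let $1/r(t)$ be the Douc--Fort--Guillin rate for classical Markov processes. We prove that each state with finite mean of $\varphi(V)$ converges in trace norm at the rate $r(ct)^{-1/2}$ for every $c<1$, and that this can fail for every $c>1$. For $\varphi(v)=v^\alpha$ with $0<\alpha<1$, the optimal exponent is $\alpha/(2-2\alpha)$, half of the classical one. For linear $\varphi$ we obtain exponential stability in a weighted trace norm. The invariant states need not be unique, faithful, or ground states of $V$.
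\end{abstract}

\section{Introduction}
Coherent feedback and reservoir engineering steer a quantum system without measuring it. The closed loop is a quantum dynamical semigroup (QDS), often on an infinite dimensional Hilbert space. The designer needs to know whether the density operator settles and how long this takes. The master equation can rarely be solved, so one would like to read the answer from an inequality for a single observable.

The qualitative theory is well developed. Lyapunov inequalities yield invariant states \cite{FR,Pan}, as well as generation and perturbation theorems for bosonic systems \cite{GMR}. Convergence of time averages is characterized in \cite{FV}. An irreducible QDS with an invariant state relaxes to that state \cite{FG}.

Emzir, Petersen and Woolley \cite[Theorem 1]{EPW}, \cite{EWP} formulated a Lyapunov criterion for asymptotic and exponential stability, in trace norm, of the whole set $\Cs$ of invariant density operators. It concerns a bounded generator and a bounded operator $V$ whose mean is strictly minimal on $\Cs$ and decreases elsewhere. The minimality condition forces $\Cs$ to be the set of all ground states of $V$ \cite[Lemma 7]{EWP}. A system whose only invariant state is mixed is therefore excluded. Furthermore, strict decrease alone does not prevent the state from escaping to infinity; see Example \ref{ex:escape}.

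Other rates of Lyapunov type also describe absorption into a subspace. They are known in finite dimensions \cite{BPT}, for multi-photon dissipation \cite{ASR}, and for an attracting recurrent subspace of finite codimension \cite{MA}. Rates of convergence to mixed states have been derived from other information, such as a spectral decomposition \cite{BDP}, an entropy inequality for a faithful invariant state \cite{Wirth}, or a Doeblin minorization \cite{KN}.

For classical Markov processes the picture is more complete \cite{MT,DFMS,DFG}. Under petite set and aperiodicity assumptions, the inequality $\cL V\leq-\varphi(V)+\zeta$ with $\varphi$ concave and sublinear gives convergence in total variation at the rate $1/r(t)$, where $r=\varphi\circ h$ and $h'=\varphi(h)$. For linear $\varphi$ and a suitable compactness assumption, it gives quasi-compactness \cite{GHL}. We know of no earlier counterpart of these rates for a general QDS.

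Our aim is to find that counterpart. Suppose that $V$ has compact resolvent and that the generator has no nonzero imaginary eigenvalue. For concave, unbounded, sublinear $\varphi$, Theorem \ref{thm:main} gives
\[
d(\rho_t,\Cs)\leq C_c\sqrt{\tr(\varphi(V)\rho)/r(ct)}\qquad\text{for every }0<c<1 .
\]
For linear $\varphi$ it gives exponential stability in the $V$-weighted trace norm. Both assumptions can be replaced by uniform attraction of each sublevel of $V$, which is also necessary. The generator may be unbounded, and neither minorization nor detailed balance is assumed. Theorem \ref{thm:sharp} shows that the displayed bound can fail for every $c>1$, even for a bounded generator with a unique pure invariant state. The square root comes from coherences between low and high levels of $V$, which enter the trace norm as amplitudes and not as probabilities.

\subsection{Notation}
Hilbert spaces are separable. We write $\mathfrak{I}_1(\Hs)$ for the trace class, with norm $\norm{\cdot}_1$, and ``state'' means density operator. An operator on $\Hs$ acts on $\Hs\otimes\mathscr{K}$ through the first factor. For a positive self-adjoint $A$ we put $A[\xi]=\norm{A^{1/2}\xi}^2$, with the value $\infty$ outside the domain of $A^{1/2}$. Likewise $\tr(A\rho)\in[0,\infty]$ for a state $\rho$. The letter $C$ denotes a finite constant that may change between formulas and does not depend on time or on the initial state.

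\section{Preliminaries}
\subsection{Open Quantum System Dynamics}
Throughout, $\cS_t$ is a strongly continuous semigroup of completely positive trace preserving maps on $\mathfrak{I}_1(\Hs)$, with generator $\cL_\ast$. Its dual is the QDS $\cT_t$, with generator $\cL$. We write $\rho_t=\cS_t\rho$. A bounded Hamiltonian $\mathbb{H}$ and coupling operators $\mathbb{L}_k$ with $\sum_k\mathbb{L}_k^\ast\mathbb{L}_k$ bounded give the uniformly continuous case
\[
\cL_\ast(\rho)=-i[\mathbb{H},\rho]+\sum_k\Big(\mathbb{L}_k\rho\mathbb{L}_k^\ast-\tfrac12\mathbb{L}_k^\ast\mathbb{L}_k\rho-\tfrac12\rho\mathbb{L}_k^\ast\mathbb{L}_k\Big).
\]
The set $\Cs$ of invariant states is closed and convex, and $d(\rho,\Cs)=\inf_{\sigma\in\Cs}\norm{\rho-\sigma}_1$.

\subsection{Vector Representations}
For $\xi,\eta\in\Hs\otimes\mathscr{K}$, let $\Theta(\xi,\eta)=\tr_{\mathscr{K}}\op{\xi}{\eta}$. Then
\begin{equation}\label{eq:CS}
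\norm{\Theta(\xi,\eta)}_1\leq\norm{\xi}\norm{\eta}.
\end{equation}
By the singular value decomposition, every $y\in\mathfrak{I}_1(\Hs)$ equals $\Theta(\xi,\eta)$ with $\norm{\xi}=1$ and $\norm{\eta}=\norm{y}_1$. For a state $\rho$ we may take $\xi=\eta$, and then $\tr(A\rho)=A[\xi]$. Stinespring's theorem provides isometries $W_t:\Hs\to\Hs\otimes\mathscr{E}_t$ such that
\begin{equation}\label{eq:dil}
X\,\cS_t\big(\Theta(\xi,\eta)\big)=\Theta(XW_t\xi,W_t\eta)
\end{equation}
for every bounded $X$. In particular, $\cS_t$ is a contraction. If $X$ is a projection, $\xi,\eta$ are unit vectors and $\rho=\Theta(\xi,\xi)$, then
\begin{equation}\label{eq:amp}
\norm{X\,\cS_t(\Theta(\xi,\eta))}_1^2\leq\tr(X\rho_t).
\end{equation}

\section{Quantum Dynamical Semigroups with a Lyapunov Operator}
This section introduces the drift inequality and collects its qualitative consequences.

\begin{definition}
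A \emph{rate function} is a continuous, concave, unbounded function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ which is either \emph{linear}, $\varphi(v)=\gamma v$, or \emph{sublinear}, $\varphi(v)/v\to0$ as $v\to\infty$. We define $h$ and $r$ by
\[
h^{-1}(v)=\int_1^v\frac{ds}{\varphi(s)},\qquad r(t)=h'(t)=\varphi(h(t)).
\]
\end{definition}
Both $\varphi$ and $r$ increase to infinity. Since $(\log r)'=\varphi'\circ h$ almost everywhere, $\log r$ is concave, and so
\begin{equation}\label{eq:submult}
r(s+t)\leq r(s)r(t)/r(0).
\end{equation}
In the sublinear case, $t^{-1}\log r(t)\to0$ and $r(t+1)/r(t)\to1$.

\begin{definition}
A self-adjoint operator $V\geq1$ is a \emph{Lyapunov operator} with rate function $\varphi$ if there is $\zeta>0$ such that
\begin{equation}\label{eq:drift}
\tr(V\rho_t)+\int_0^t\tr(\varphi(V)\rho_s)\,ds\leq\tr(V\rho)+\zeta t
\end{equation}
for all $t\geq0$ and all states with $\tr(V\rho)<\infty$. Let $P_\lambda$ be the spectral projection of $V$ for $[1,\lambda]$, and let $Q_\lambda=1-P_\lambda$. We call $V$ \emph{coercive} if it has compact resolvent, that is, if every $P_\lambda$ has finite rank.
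\end{definition}
We put $\norm{y}_V=\norm{y'}_1$ if $y=V^{-1/2}y'V^{-1/2}$ with $y'\in\mathfrak{I}_1(\Hs)$, and $\norm{y}_V=\infty$ otherwise. The associated distance is $d_V$. Thus $\norm{y}_1\leq\norm{y}_V$, and $\norm{\rho}_V=\tr(V\rho)$ for states.

Inequality \eqref{eq:drift} is the integrated form of $\cL(V)\leq-\varphi(V)+\zeta$. If $\cL_\ast$ is bounded for both $\norm{\cdot}_1$ and $\norm{\cdot}_V$, it follows by integration from
\begin{equation}\label{eq:diff}
\tr\big(V\cL_\ast(\op{\xi}{\xi})\big)\leq-\varphi(V)[\xi]+\zeta\qquad(\norm{\xi}=1,\ V[\xi]<\infty).
\end{equation}

\begin{proposition}\label{prp:basic}
Let $V$ be a Lyapunov operator and $\rho$ a state.
\begin{enumerate}
\item If $A$ is bounded and $0\leq A\leq\varphi(V)$, then $\limsup_{t\to\infty}t^{-1}\int_0^t\tr(A\rho_s)ds\leq\zeta$. In particular, $\tr(\varphi(V)\sigma)\leq\zeta$ for all $\sigma\in\Cs$.
\item If $\Cs\neq\emptyset$, then $d(\rho_t,\Cs)$ is non-increasing. If it tends to zero, then $\rho_t$ has a limit $\rho_\infty\in\Cs$, and $\norm{\rho_t-\rho_\infty}_1\leq2d(\rho_t,\Cs)$.
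\end{enumerate}
\end{proposition}
\begin{proof}
For $\tr(V\rho)<\infty$, the first bound follows from \eqref{eq:drift}. It extends to all states by density and contractivity. For $\sigma\in\Cs$, take $A=\varphi(V)P_\lambda$ and let $\lambda\to\infty$.

For $s\geq t$ and $\sigma\in\Cs$ we have $\norm{\rho_s-\sigma}_1\leq\norm{\rho_t-\sigma}_1$. This gives the monotonicity and also $\norm{\rho_s-\rho_t}_1\leq2d(\rho_t,\Cs)$, which proves the second part.
\end{proof}

Lyapunov stability of a nonempty $\Cs$ is therefore automatic. Local asymptotic stability in the sense of \cite{EPW} just means that $d(\rho_t,\Cs)\to0$ whenever $d(\rho,\Cs)$ is small enough.

The next two propositions adapt familiar arguments. Existence of invariant states by tightness is due to \cite{FR}, the use of their maximal support goes back to \cite{FV}, and the irreducible case of Proposition \ref{prp:noosc}(a) is in \cite{FG}. We use the following form of the Jacobs--de Leeuw--Glicksberg theorem \cite[Section V.2]{EN}. If all orbits of a strongly continuous semigroup on a Banach space are relatively compact, then the space is the direct sum of two closed subspaces: the vectors whose orbits tend to zero, and the closed span of the eigenvectors of the generator with eigenvalues in $i\mathbb{R}$.

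\begin{proposition}\label{prp:modes}
Let $V$ be a coercive Lyapunov operator. Then $\Cs$ is nonempty and compact. The set $\Omega$ of real $\omega$ for which $i\omega$ is an eigenvalue of $\cL_\ast$ is finite, and the corresponding eigenspaces are finite dimensional. There are bounded projections $\Pi_\omega$ onto these eigenspaces, commuting with $\cS_t$, such that $\Pi=\sum_{\omega\in\Omega}\Pi_\omega$ is a positive trace preserving projection and, for every state $\rho$,
\[
\norm{\cS_t(\rho-\Pi\rho)}_1\to0,\qquad\tr(\varphi(V)\Pi\rho)\leq|\Omega|\zeta .
\]
\end{proposition}
\begin{proof}
Since $P_\lambda$ has finite rank, a bounded subset of $\mathfrak{I}_1(\Hs)$ is relatively compact if $\norm{Q_\lambda y}_1+\norm{yQ_\lambda}_1\to0$ uniformly on it. By \eqref{eq:amp} at $t=0$, this applies to every set of states on which $\tr(\varphi(V)\rho)$ is bounded. Hence $\Cs$ is compact. If $\tr(V\rho)<\infty$, the averages $\bar\rho_t=t^{-1}\int_0^t\rho_s\,ds$ have a limit point as $t\to\infty$, by \eqref{eq:drift}. It lies in $\Cs$ because $\norm{\cS_s\bar\rho_t-\bar\rho_t}_1\leq2s/t$.

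Let $\sigma=\sum_{j\geq1}2^{-j}\sigma_j$, where $(\sigma_j)$ is dense in $\Cs$. Its support projection $R$ supports every invariant state. Let $\mathscr{X}$ be the closed subspace of operators with relatively compact orbit. A state $\rho\leq M\sigma$ satisfies $\rho_t\leq M\sigma$, hence $\tr(\varphi(V)\rho_t)\leq M\zeta$, and so lies in $\mathscr{X}$. The closed span of such states is $R\,\mathfrak{I}_1(\Hs)R$. This space is therefore invariant and contained in $\mathscr{X}$.

If $\tr(V\rho)<\infty$, the first paragraph gives $\limsup_t\tr(R\rho_t)=1$. By \eqref{eq:amp}, $\inf_t\norm{\rho_t-R\rho_tR}_1=0$. By contractivity, for each $\epsilon>0$ some tail of the orbit of $\rho$ lies within $\epsilon$ of a relatively compact set. Thus $\rho\in\mathscr{X}$, and $\mathscr{X}=\mathfrak{I}_1(\Hs)$ by density. The splitting theorem therefore applies.

Suppose $\cS_ty=e^{i\omega t}y$ and $\norm{y}_1=1$. Averaging \eqref{eq:amp} over time and using Proposition \ref{prp:basic} gives $\norm{Q_\lambda y}_1^2\leq\zeta/\varphi(\lambda)$. The same holds for $y^\ast$. Hence all these unit eigenvectors lie in one compact set, and each eigenspace is finite dimensional. If $y'$ is an eigenvector with a different frequency, the time averages of $e^{-i\omega t}\cS_t(y-y')$ tend to $y$, so $\norm{y-y'}_1\geq1$. Hence $\Omega$ is finite.

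The splitting now defines the $\Pi_\omega$ and gives $\cS_t(1-\Pi)\to0$ strongly. Choose $t_j\to\infty$ with $e^{i\omega t_j}\to1$ for all $\omega\in\Omega$. Then $\cS_{t_j}\to\Pi$ strongly, so $\Pi$ is positive and trace preserving. Also $\Pi_0\rho=\lim_t\bar\rho_t\in\Cs$. For each $\xi$, the trigonometric polynomial
\[
\langle\xi,(\cS_t\Pi\rho)\xi\rangle=\sum_{\omega\in\Omega}e^{i\omega t}\langle\xi,(\Pi_\omega\rho)\xi\rangle
\]
is non-negative, so each coefficient is bounded in modulus by the constant one. At $t=0$ this gives $\Pi\rho\leq|\Omega|\Pi_0\rho$, and the moment bound follows.
\end{proof}

\begin{proposition}\label{prp:noosc}
Let $V$ be a coercive Lyapunov operator. Then $\Omega=\{0\}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\Cs$ consists of one state;
\item[(b)] some bounded self-adjoint $V_0$ in the domain of $\cL$ satisfies $\tr(\cL(V_0)\rho)<0$ for all states $\rho\notin\Cs$ in a neighborhood of $\Cs$;
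\item[(c)] $\Cs$ is locally asymptotically stable.
\end{enumerate}
\end{proposition}
\begin{proof}
We keep $\sigma$, $R$ and $t_j$ from the previous proof.

(a) Here $\bar\rho_t\to\sigma$ for every state. Let $y$ be an eigenvector with frequency $\omega$. Averaging \eqref{eq:amp} with $X=1-R$, for $y$ and for $y^\ast$, shows that $y=RyR$. Restrict the semigroup to $\mathfrak{I}_1(R\Hs)$, where $\sigma$ is faithful, and let $\cT_t$ and $W_t$ refer to this restriction.

Composing $\Pi_\omega$ with a functional that does not vanish at $y$ gives a bounded $X\neq0$ on $R\Hs$ with $\cT_t(X)=e^{i\omega t}X$. For $D=XW_t-e^{i\omega t}W_tX$ we have $D^\ast D=\cT_t(X^\ast X)-X^\ast X$. This has mean zero in $\sigma$, so $D=0$. It follows that $\cT_t(X^n)=e^{in\omega t}X^n$ and that $X^\ast X$ is fixed. A fixed observable has the same mean in every state as in $\sigma$, so $X^\ast X$ is a positive scalar and $X^n\neq0$. Choose $\rho$ with $\tr(X^n\rho)\neq0$ and average $e^{-in\omega t}\tr(X^n\rho_t)$ over time. This gives $n\omega\in\Omega$ for every $n\geq1$. As $\Omega$ is finite, $\omega=0$.

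(b) If $\Omega\neq\{0\}$, some state $\Pi\rho$ is not invariant. For small $s>0$, the orbit of $\rho'=(1-s)\sigma+s\Pi\rho$ stays in the neighborhood. Since $\rho'_{t_j}\to\rho'\notin\Cs$, this orbit never meets $\Cs$. Then $\tr(V_0\rho'_t)$ is strictly decreasing, which contradicts $\rho'_{t_j}\to\rho'$.

(c) For any state $\rho$ and small $s>0$, the orbit of $(1-s)\sigma+s\rho$ converges by Proposition \ref{prp:basic}. By linearity every orbit converges, which excludes nonzero frequencies.
\end{proof}

\section{Lyapunov Criterion for the Rate of Convergence to the Invariant Set}
We now turn to rates. To include operators $V$ that are not coercive, we use the following qualitative notion.

\begin{definition}
The set $\Cs$ \emph{attracts the sublevels} of $V$ if it is nonempty and, for each $\lambda$, $d(\rho_t,\Cs)\to0$ uniformly over the states with $\rho=P_\lambda\rho P_\lambda$.
\end{definition}

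The main theorem rests on three lemmas. In all of them, $V$ is a Lyapunov operator with rate function $\varphi$.

We first replace $\varphi$ by a comparable operator concave function, a device from interpolation theory \cite{Peetre}. If $\varphi$ is linear, put $\psi=\varphi$. If it is sublinear, then $\varphi(v)=\int\min(v,s)\,d\mu(s)$, where $\mu((v,\infty))$ is the right derivative of $\varphi$ at $v$, and we put
\[
\psi(v)=\int_{(0,\infty)}\frac{vs}{v+s}\,d\mu(s).
\]
In both cases $\psi$ is increasing and subadditive. Comparing integrands gives
\begin{equation}\label{eq:psi}
\frac{\varphi(\kappa v)}{\kappa+1}\leq\psi(v)\leq\varphi(v)\qquad\text{for all }\kappa\geq1 .
\end{equation}
The first lemma is a version of the operator Jensen inequality \cite{Hansen} for quadratic forms.

\begin{lemma}\label{lem:jensen}
Let $Z:\Hs\to\Hs\otimes\mathscr{E}$ be a contraction, and let $A,B$ be positive self-adjoint operators with $A[Z\xi]\leq B[\xi]$ for all $\xi\in\Hs$. Then $\psi(A)[Z\xi]\leq\psi(B)[\xi]$. Both inequalities extend to $\xi\in\Hs\otimes\mathscr{K}$.
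\end{lemma}
\begin{proof}
The linear case is trivial. For $f_s(v)=vs/(v+s)$, the spectral theorem gives $f_s(A)[\xi]=\min_\eta\{A[\eta]+s\norm{\xi-\eta}^2\}$. Hence
\[
f_s(A)[Z\xi]\leq A[Z\eta]+s\norm{Z(\xi-\eta)}^2\leq B[\eta]+s\norm{\xi-\eta}^2 .
\]
Minimize over $\eta$ and integrate against $\mu$. For the extension, expand $\xi$ in an orthonormal basis of $\mathscr{K}$.
\end{proof}

Write $W=W_1$. For $0\leq u\leq1$, \eqref{eq:drift} gives $V[W_u\xi]\leq(V+\zeta)[\xi]$. By Lemma \ref{lem:jensen}, subadditivity and \eqref{eq:psi},
\[
\tr(\psi(V)\rho_1)\leq\tr(\varphi(V)\rho_s)+\psi(\zeta),\qquad0\leq s\leq1 .
\]
Inserting this in \eqref{eq:drift} at $t=1$, we obtain
\begin{equation}\label{eq:sample}
(V+\psi(V))[W\xi]\leq U[\xi],\qquad U=V+b,\quad b=\zeta+\psi(\zeta).
\end{equation}

Fix $\theta\in(0,1)$ and choose $\lambda_0\geq1$ with $(1-\theta)\psi(\lambda_0)\geq b+\psi(b)$. Define
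\[
\cK y=Q_{\lambda_0}\,\cS_1(y),\qquad\cD_n=\cS_n-\cK^n .
\]
The projection acts on the left only. Thus $\cK$ is not a positive map, but it keeps track of coherences between high and low levels. Finally, put
\[
g(t)=\begin{cases}\frac12\log\big(r(\theta^2t)/r(0)\big)&\text{if $\varphi$ is sublinear},\\[2pt] \frac t2\log(1+\theta\gamma)&\text{if }\varphi(v)=\gamma v.\end{cases}
\]
This function is concave, increasing and unbounded, and $g(0)=0$.

The next lemma plays the role of the classical last-exit estimates \cite{MT}. Its proof uses iterates of a concave function, as in \cite{DFMS}, and repeated projection of a vector, as in monitored quantum recurrence \cite{GVWW}.

\begin{lemma}\label{lem:kill}
There is $C_0$, depending only on $\varphi,\zeta,\theta$, such that the following hold for all integers $k,p\geq0$ and $\ell\geq1$, all $\lambda\geq1$, all states $\rho$ and all $y\in\mathfrak{I}_1(\Hs)$:
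\begin{enumerate}
\item[(a)] $\norm{\cK^k\rho}_1\leq C_0e^{-g(k)}\sqrt{\tr(\varphi(V)\rho)}$;
\item[(b)] $\norm{\cK^{\ell+k}\cD_\ell y}_1\leq C_0e^{-g(k)}\norm{y}_1$;
\item[(c)] $\norm{Q_\lambda\cD_ny}_1\leq C_0\sqrt{(p+1)/\varphi(\lambda)}\,\norm{y}_1$ for some integer $n\in(p\ell,(p+1)\ell]$, which may depend on $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F(v)=v+\theta\psi(v)$ and $Z=Q_{\lambda_0}W$. In the powers $W^n$ and $Z^n$, each step adds a new copy of $\mathscr{E}_1$. For $v>\lambda_0$ we have $F(v+b)\leq v+\psi(v)$, so \eqref{eq:sample} gives
\begin{equation}\label{eq:Z}
F(U)[Z\xi]\leq U[\xi].
\end{equation}
Let $F^k$ be the $k$-th iterate of $F$, and put $v_k=F^k(1)$. By Lemma \ref{lem:jensen} and induction, $F^{k+1}(U)[Z\xi]\leq F^k(U)[\xi]$. Hence $F^k(U)[Z^k\xi]\leq U[\xi]$. One more application of the lemma gives $\psi(F^k(U))[Z^k\xi]\leq\psi(U)[\xi]$, and in particular
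\begin{equation}\label{eq:surv}
\psi(v_k)\norm{Z^k\xi}^2\leq\psi(U)[\xi],\qquad\psi(U)[Z^k\xi]\leq\psi(U)[\xi].
\end{equation}

We claim that
\begin{equation}\label{eq:vk}
e^{2g(k)}\leq C\psi(v_k).
\end{equation}
In the linear case, $\psi(v_k)=\gamma e^{2g(k)}$. In the sublinear case, $v_k\to\infty$ and $v_k/v_{k+1}\to1$. Choose $\kappa\geq1$ with $\kappa/(\kappa+1)>\theta$. By \eqref{eq:psi} and concavity,
\[
h^{-1}(\kappa v_{k+1})-h^{-1}(\kappa v_k)\geq\frac{\kappa\theta\psi(v_k)}{\varphi(\kappa v_{k+1})}\geq\frac{\kappa\theta}{\kappa+1}\,\frac{v_k}{v_{k+1}} .
\]
The limit of the right side exceeds $\theta^2$, so $\kappa v_k\geq h(\theta^2k)$ for large $k$. Then \eqref{eq:psi} gives $\psi(v_k)\geq r(\theta^2k)/(\kappa+1)$, which proves \eqref{eq:vk}.

Write $y=\Theta(\xi,\eta)$ with $\norm{\xi}=1$ and $\norm{\eta}=\norm{y}_1$, and put $\delta_n=W^n\xi-Z^n\xi$. By \eqref{eq:dil},
\begin{equation}\label{eq:rep}
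\cK^ky=\Theta(Z^k\xi,W^k\eta),\qquad\cK^k\cD_ny=\Theta(Z^k\delta_n,W^{k+n}\eta).
\end{equation}
For $y=\rho$ take $\xi=\eta$. Then (a) follows from \eqref{eq:CS}, \eqref{eq:surv}, \eqref{eq:vk} and $\psi(U)\leq(1+b)\varphi(V)$.

Next, $\delta_0=0$ and $\delta_{n+1}=Z\delta_n+P_{\lambda_0}W^{n+1}\xi$. The two terms lie in complementary spectral subspaces of $V$. With $B=F(\lambda_0+b)$, \eqref{eq:Z} therefore gives $F(U)[\delta_{n+1}]\leq U[\delta_n]+B$. Summing over $n$,
\begin{equation}\label{eq:delta}
U[\delta_N]+\theta\sum_{n=1}^N\psi(U)[\delta_n]\leq BN .
\end{equation}
Take $N=(p+1)\ell$. One of the last $\ell$ indices has $\psi(U)[\delta_n]\leq B(p+1)/\theta$. By \eqref{eq:psi} we have $\norm{Q_\lambda\delta_n}^2\leq2\psi(U)[\delta_n]/\varphi(\lambda)$, and (c) follows from \eqref{eq:rep}.

Finally, the second inequality in \eqref{eq:surv}, then \eqref{eq:Z}, and then \eqref{eq:delta} give
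\[
\theta\ell\,\psi(U)[Z^\ell\delta_\ell]\leq\theta\sum_{s=1}^\ell\psi(U)[Z^s\delta_\ell]\leq U[\delta_\ell]\leq B\ell .
\]
Thus $\psi(U)[Z^\ell\delta_\ell]\leq B/\theta$ for every $\ell$. Applying \eqref{eq:surv} and \eqref{eq:vk} to the vector $Z^\ell\delta_\ell$ proves (b).
\end{proof}

The constant $C_0$ does not depend on the block length $\ell$. This allows us to choose $\ell$ according to the time at which the state is examined.

\begin{lemma}\label{lem:rate}
Let $\Pi$ be a positive trace preserving projection on $\mathfrak{I}_1(\Hs)$ that commutes with $\cS_t$. Suppose that $\tr(\varphi(V)\Pi\rho)$ is bounded over all states and that, for each $\lambda$,
\[
\epsilon_\lambda(t):=\sup\{\norm{\cS_t(\rho-\Pi\rho)}_1:\ \rho=P_\lambda\rho P_\lambda\text{ a state}\}\to0\quad\text{as }t\to\infty.
\]
If $\varphi$ is sublinear and $0<c<1$, then
\[
\norm{\cS_t(\rho-\Pi\rho)}_1\leq C\sqrt{\tr(\varphi(V)\rho)/r(ct)}
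\]
for all states $\rho$ and all $t\geq0$. If $\varphi$ is linear, the same norm is at most $Ce^{-\nu t}\sqrt{\tr(V\rho)}$ for some $\nu>0$.
\end{lemma}
\begin{proof}
Put $x=\rho-\Pi\rho$, $x_t=\cS_tx$ and $E=\sqrt{\tr(\varphi(V)\rho)}$. We may assume $E<\infty$, and we note that $E\geq\sqrt{\varphi(1)}$. Lemma \ref{lem:kill}(a), applied to $\rho$ and to $\Pi\rho$, gives $\norm{\cK^kx}_1\leq C_1Ee^{-g(k)}$ with $C_1$ independent of $\rho$.

We choose three constants. First take an integer $p\geq1$ such that
\begin{equation}\label{eq:p}
4C_0\Big(\sum_{j\geq p+3}e^{4-(1-\theta)j}+\frac{e^{-p}}{1-e^{-\theta}}\Big)\leq\frac14 .
\end{equation}
Then take $\lambda$, and after it an integer $m\geq1$, such that
\begin{equation}\label{eq:eps}
\epsilon:=4C_0\sqrt{(p+1)/\varphi(\lambda)}+\epsilon_\lambda(m)\leq\tfrac14e^{-\theta(p+2)} .
\end{equation}

Let $z$ be self-adjoint with $\Pi z=0$, so that $\cS_mz=\cS_m(1-\Pi)z$. Split $z$ into $P_\lambda zP_\lambda$ and the self-adjoint remainder $Q_\lambda z+P_\lambda zQ_\lambda$. Use the Jordan decomposition for the first part. For the second, use that $1-\Pi$ has norm at most $2$ on self-adjoint operators. This gives
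\begin{equation}\label{eq:mix}
\norm{\cS_mz}_1\leq\epsilon_\lambda(m)\norm{z}_1+4\norm{Q_\lambda z}_1 .
\end{equation}

Now let an integer $\ell\geq m$ and a real number $J\geq p$ satisfy
\begin{equation}\label{eq:J}
g(j\ell)\geq\min(j,J)\qquad\text{for all integers }j\geq0 .
\end{equation}
Put $a_i=\norm{x_{i\ell}}_1$. Given $i\geq p+2$, let $q=i-p-2$, and let $n$ be given by Lemma \ref{lem:kill}(c) for $y=x_{q\ell}$. Since $\cD_\ell x_{s\ell}=x_{(s+1)\ell}-\cK^\ell x_{s\ell}$, telescoping gives
\[
x_{q\ell+n}=\cD_nx_{q\ell}+\sum_{s=0}^{q-1}\cK^{n+(q-1-s)\ell}\cD_\ell x_{s\ell}+\cK^{n+q\ell}x .
\]
Here $n+(q-1-s)\ell\geq\ell+(i-s-4)\ell$ with $i-s-4\geq0$, and $n+q\ell\geq(i-2)\ell$. Also $q\ell+n+m\leq i\ell$, so $a_i\leq\norm{\cS_mx_{q\ell+n}}_1$. Apply \eqref{eq:mix} to $z=x_{q\ell+n}$, and estimate the terms above by Lemma \ref{lem:kill} and \eqref{eq:J}. With $j=i-s$, the result is
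\begin{equation}\label{eq:renew}
a_i\leq\epsilon\,a_{i-p-2}+4C_0\sum_{j=p+3}^{i}\big(e^{4-j}+e^{-J}\big)a_{i-j}+4C_1E\big(e^{2-i}+e^{-J}\big).
\end{equation}

Let $M=\max\{2e^{\theta(p+1)},8(e^2+1)C_1E\}$. Then $M\leq CE$, with $C$ independent of $\ell$ and $J$. We claim that
\begin{equation}\label{eq:ind}
a_i\leq Me^{-\theta i}\qquad\text{whenever }0\leq\theta i\leq J-p .
\end{equation}
For $i\leq p+1$ this follows from $a_i\leq2$. For larger $i$, multiply \eqref{eq:renew} by $e^{\theta i}$ and use induction. The first term is at most $M/4$ by \eqref{eq:eps}. The sum is at most $M/4$ by \eqref{eq:p}, because $e^{-J}\sum_{j\leq i}e^{\theta j}\leq e^{-p}/(1-e^{-\theta})$. The last term is at most $4C_1E(e^2+1)\leq M/2$. This proves \eqref{eq:ind}.

If $\varphi$ is linear, fix $\ell\geq m$ with $g(\ell)\geq1$. Then \eqref{eq:J} holds for every $J$. Since $\norm{x_t}_1$ is non-increasing, \eqref{eq:ind} gives the assertion with $\nu=\theta/\ell$.

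If $\varphi$ is sublinear, take $\theta=c^{1/4}$ and put
\[
J=g(\theta^2t),\qquad\ell=\lceil\theta^2t/J\rceil,\qquad i=\lfloor(J-p)/\theta\rfloor .
\]
Both $J$ and $t/J$ tend to infinity with $t$. For large $t$ we therefore have $J\geq p$ and $m\leq\ell\leq\theta t/J$, so that $i\ell\leq t$. Concavity and monotonicity of $g$ give $g(j\ell)\geq g(j\theta^2t/J)\geq\min(j,J)$, which is \eqref{eq:J}. Hence
\[
\norm{x_t}_1\leq a_i\leq Me^{p+1}e^{-J}=Me^{p+1}\sqrt{r(0)/r(ct)} .
\]
On the remaining bounded time interval, the bound $\norm{x_t}_1\leq2$ suffices.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $V$ be a Lyapunov operator with rate function $\varphi$. If $\Cs$ attracts the sublevels of $V$, then every trajectory $\rho_t$ has a limit $\rho_\infty\in\Cs$, and the following hold for all states $\rho$ and all $t\geq0$.
\begin{enumerate}
\item If $\varphi$ is sublinear, then for each $c\in(0,1)$ there is $C$ such that
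\begin{equation}\label{eq:main}
\norm{\rho_t-\rho_\infty}_1\leq C\sqrt{\frac{\tr(\varphi(V)\rho)}{r(ct)}} .
\end{equation}
\item If $\varphi$ is linear, there are $C,\nu>0$ such that
\begin{equation}\label{eq:exp}
\norm{\rho_t-\rho_\infty}_V\leq Ce^{-\nu t}\,d_V(\rho,\Cs).
\end{equation}
\end{enumerate}
If $V$ is coercive, the following hold with no attraction assumption.
\begin{enumerate}
\setcounter{enumi}{2}
\item These three properties are equivalent: $\Cs$ attracts the sublevels of $V$; $\Cs$ is locally asymptotically stable; $\cL_\ast$ has no eigenvalue in $i\mathbb{R}\setminus\{0\}$. They hold if the invariant state is unique, and also under condition (b) of Proposition \ref{prp:noosc}.
\item With the finite set $\Omega$ of Proposition \ref{prp:modes}, the norm $\norm{\rho_t-\sum_{\omega\in\Omega}e^{i\omega t}\Pi_\omega\rho}_1$ obeys the bound in \eqref{eq:main} if $\varphi$ is sublinear. If $\varphi$ is linear, it is at most $Ce^{-\nu t}\sqrt{\tr(V\rho)}$ for some $\nu>0$.
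\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\Cs$ attracts the sublevels. States supported on some $P_\lambda$ are dense, so $d(\rho_t,\Cs)\to0$ for every state by contractivity. By Proposition \ref{prp:basic}, $\cS_t$ converges strongly to a map $\Pi$ with $\Pi\rho=\rho_\infty\in\Cs$, and $\Pi$ satisfies all the hypotheses of Lemma \ref{lem:rate}. This proves the first part.

For the second part, let $\varphi(v)=\gamma v$. Iterating \eqref{eq:sample}, and using \eqref{eq:drift} for the fractional part of $t$, gives
\[
V[W_t\xi]\leq(1+\gamma)^{1-t}V[\xi]+(b/\gamma+\zeta)\norm{\xi}^2 .
\]
In particular, $V[W_t\xi]\leq CV[\xi]$ and $V[W_tQ_\lambda\xi]\leq C((1+\gamma)^{-t}+\lambda^{-1})V[\xi]$. We also have $\norm{\Theta(\xi,\eta)}_V^2\leq V[\xi]V[\eta]$, and each $y$ with $\norm{y}_V<\infty$ has a representation with equality. Therefore $\norm{\cS_ty}_V\leq C\norm{y}_V$. Splitting $y=P_\lambda yP_\lambda+Q_\lambda y+P_\lambda yQ_\lambda$ gives, for all $\lambda\geq1$, the inequality of Doeblin--Fortet type
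\begin{equation}\label{eq:DF}
\norm{\cS_ty}_V\leq C\lambda\norm{y}_1+C\big((1+\gamma)^{-t}+\lambda^{-1}\big)^{1/2}\norm{y}_V ,
\end{equation}
with $C$ independent of $\lambda$.

We may assume $\tr(V\rho)<\infty$, since otherwise $d_V(\rho,\Cs)=\infty$. Let $x=\rho-\Pi\rho$. The Jordan decomposition of $V^{1/2}xV^{1/2}$ gives $x=x_+-x_-$ with $x_\pm\geq0$ and $\tr(Vx_+)+\tr(Vx_-)=\norm{x}_V$. Apply Lemma \ref{lem:rate} to the normalizations of $x_\pm$. Since $\Pi x=0$ and $V\geq1$, we get $\norm{\cS_tx}_1\leq Ce^{-\nu_0t}\norm{x}_V$ for some $\nu_0>0$. Now take $y=\cS_tx$ and $\lambda=e^{\nu_0t/2}$ in \eqref{eq:DF}. This gives $\norm{\cS_{2t}x}_V\leq Ce^{-2\nu t}\norm{x}_V$ for some $\nu>0$.

By Proposition \ref{prp:basic}, $\norm{\Pi y}_V\leq(\zeta/\gamma)\norm{y}_1$ for self-adjoint $y$. Since $x=(1-\Pi)(\rho-\sigma)$ for every $\sigma\in\Cs$, we have $\norm{x}_V\leq(1+\zeta/\gamma)d_V(\rho,\Cs)$. This proves \eqref{eq:exp}.

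Now let $V$ be coercive, and take $\Pi$ from Proposition \ref{prp:modes}. Strong convergence is uniform on the bounded subsets of the finite dimensional space $P_\lambda\mathfrak{I}_1(\Hs)P_\lambda$, so $\epsilon_\lambda(t)\to0$. Lemma \ref{lem:rate} then gives the fourth part.

If $\Omega=\{0\}$, then $\Pi\rho\in\Cs$, and $\epsilon_\lambda(t)\to0$ shows that $\Cs$ attracts the sublevels. Attraction implies asymptotic stability by the first paragraph. The remaining assertions of the third part follow from Proposition \ref{prp:noosc}.
\end{proof}

\begin{remark}
Each of \eqref{eq:main} and \eqref{eq:exp} implies that $\Cs$ attracts the sublevels, so this assumption cannot be weakened. The constant in \eqref{eq:main} depends only on $\varphi,\zeta,c$ and on the time $m$ in \eqref{eq:eps}, which concerns a single sublevel.
\end{remark}

\begin{remark}
For $\varphi(v)=\gamma v^\alpha$ with $0<\alpha<1$, we have $r(t)=(1+\gamma(1-\alpha)t)^{\alpha/(1-\alpha)}$. The factor $c$ is then absorbed by the constant, and \eqref{eq:main} reads
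\begin{equation}\label{eq:poly}
\norm{\rho_t-\rho_\infty}_1\leq C\sqrt{\tr(V^\alpha\rho)}\;(1+t)^{-\alpha/(2-2\alpha)} .
\end{equation}
The same happens whenever $r(2t)/r(t)$ is bounded.
\end{remark}

\begin{remark}
The ground state setting of \cite[Theorem 1(3)]{EPW} is a special case. Let $V_0\geq0$ be bounded with $0$ an isolated eigenvalue, let $\Cs$ be the set of its ground states, and let $\cL(V_0)\leq-\gamma V_0$. Then $V=1+V_0$ satisfies \eqref{eq:drift} with $\varphi(v)=\gamma v$. The sublevels are attracted because $d(\rho_t,\Cs)^2\leq C\tr(V_0\rho_t)\leq Ce^{-\gamma t}$. Since $\norm{\cdot}_V$ is now equivalent to $\norm{\cdot}_1$, \eqref{eq:exp} gives $d(\rho_t,\Cs)\leq Ce^{-\nu t}d(\rho,\Cs)$ for all states. The ground space may have infinite dimension.
\end{remark}

\subsection{Optimality of the Rate}
The next theorem shows that the square root in \eqref{eq:main} cannot be avoided for any sublinear rate function.

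\begin{theorem}\label{thm:sharp}
Let $\varphi$ be a sublinear rate function, let $c>1$, and let $\varepsilon:[0,\infty)\to(0,1]$ be continuous with $\varepsilon(t)\to0$. There is a uniformly continuous QDS with a coercive Lyapunov operator $V$ for $\varphi$ and a unique invariant state $\sigma$, which is pure, such that the ground state $\rho$ of $V$ satisfies
\[
\limsup_{t\to\infty}\frac{\sqrt{r(ct)}}{\varepsilon(t)}\norm{\rho_t-\sigma}_1=\infty .
\]
\end{theorem}
\begin{proof}
It is enough to construct, for arbitrary $\varepsilon$, a system that satisfies \eqref{eq:drift} with $\varphi/c$ in place of $\varphi$ and for which
\begin{equation}\label{eq:false}
\norm{\rho_t-\sigma}_1\leq M\varepsilon(t)/\sqrt{r(t)}\qquad\text{for all }t\geq0
\end{equation}
fails for every $M\geq1$. Here $r$ still belongs to $\varphi$. The theorem follows by applying this to $\varepsilon(\cdot/c)$ and multiplying the generator by $c$.

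\emph{The system.} Let $\Hs$ have the basis $|n\rangle$, $n\geq0$, and put $V|n\rangle=h(n)|n\rangle$. Write vectors as $(a,f)$, where $a$ is the coefficient of $|0\rangle$ and $f=(f_n)_{n\geq1}$. Let $(Gf)_n=f_{n+1}-f_n$, so that
\begin{equation}\label{eq:G}
2\operatorname{Re}\langle f,Gf\rangle=-|f_1|^2-\sum_{n\geq1}|f_{n+1}-f_n|^2,\qquad(e^{tG}f)_n=\sum_{k\geq0}e^{-t}\frac{t^k}{k!}f_{n+k}.
\end{equation}
We will choose a non-negative, non-increasing sequence $u=(u_n)_{n\geq1}$ such that, with $z=-Gu\geq0$,
\begin{equation}\label{eq:u}
\norm{u}\leq\frac1{24},\qquad\sum_{n\geq1}\frac{h(n)^2z_n^2}{r(n)}<\infty .
\end{equation}
Put $Y(a,f)=f-au$ and $A=Y^\ast GY$, that is, $A(a,f)=(-\langle u,Gf+az\rangle,\ Gf+az)$. Define
\[
\cL_\ast(\rho)=A\rho+\rho A^\ast-\tr\big((A+A^\ast)\rho\big)\op{0}{0} .
\]
This is a bounded Lindblad generator, with $\mathbb{H}=\frac i2(A-A^\ast)$ and $\mathbb{L}_k=\op{0}{k}(-A-A^\ast)^{1/2}$ for $k\geq0$.

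The vector $\chi=(1,u)$ satisfies $A\chi=A^\ast\chi=0$, so $\sigma=\op{\chi}{\chi}/\norm{\chi}^2$ is invariant. Any invariant state $\sigma'$ satisfies $0=\langle\chi,\cL_\ast(\sigma')\chi\rangle=-\tr((A+A^\ast)\sigma')$. By \eqref{eq:G}, $-A-A^\ast$ is positive with kernel $\mathbb{C}\chi$. Hence $\sigma'=\sigma$.

\emph{The drift inequality.} Since $r(n)\leq\varphi(1)h(n)$, \eqref{eq:u} gives $V[z]<\infty$. As $h$ is increasing, $G$ is bounded for the norm $V[\cdot]^{1/2}$. Hence so is $A$, and $\cL_\ast$ is bounded for $\norm{\cdot}_V$. Let $\xi=(a,f)$ be a unit vector with $V[\xi]<\infty$, and let $s=(1-1/c)/2$. Using $h(0)=1$ and $h(n)-h(n-1)\geq r(n-1)$,
\begin{align*}
\tr\big(V\cL_\ast(\op{\xi}{\xi})\big)&=2\operatorname{Re}\sum_{n\geq1}(h(n)-1)\bar f_n(f_{n+1}-f_n+az_n)\\
&\leq\sum_{n\geq1}(h(n)-1)(|f_{n+1}|^2-|f_n|^2)+2\sum_{n\geq1}h(n)|f_n|z_n\\
&\leq-\sum_{n\geq1}\big(r(n-1)-s\,r(n)\big)|f_n|^2+\frac1s\sum_{n\geq1}\frac{h(n)^2z_n^2}{r(n)} .
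\end{align*}
We have $r(n-1)-s\,r(n)\geq r(n)/c$ for all but finitely many $n$. Thus \eqref{eq:diff} holds for $\varphi/c$ and some $\zeta$.

\emph{The choice of $u$.} For $\lambda\geq1$ let
\[
u^\lambda_n=\lambda^{-1/2}\max\{1-h(n)/(4\lambda),0\},\qquad z^\lambda=-Gu^\lambda .
\]
The sequence $u^\lambda$ is non-negative, non-increasing and finitely supported. Also $\norm{u^\lambda}^2\leq h^{-1}(4\lambda)/\lambda\to0$ as $\lambda\to\infty$, because $\varphi$ is unbounded. Let $\kappa=r(1)/r(0)$. By \eqref{eq:submult}, $0\leq z^\lambda_n\leq\kappa r(n)/(4\lambda^{3/2})$, and $z^\lambda_n=0$ when $h(n)\geq4\lambda$. Since $r(n)\leq\kappa(h(n)-h(n-1))$,
\begin{equation}\label{eq:bump}
\sum_{n\geq1}\frac{h(n)^2(z_n^\lambda)^2}{r(n)}\leq\frac{\kappa^2}{\lambda}\sum_{n\geq1,\ h(n)<4\lambda}r(n)\leq4\kappa^3 .
\end{equation}

We take $u=\sum_{j\geq1}2^{-j}u^{\lambda_j}$ with $\lambda_j=h(t_j)$, where the times $t_j$ increase to infinity and are chosen recursively. Given $t_1,\dots,t_{j-1}$, put $u'=\sum_{i<j}2^{-i}u^{\lambda_i}$ and
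\[
I_j(t)=\sqrt{r(t)}\,\norm{e^{tG}u'}+\int_0^t\varepsilon(t-s)\sqrt{r(s)/r(0)}\,\norm{e^{sG}Gu'}\,ds .
\]
On finitely supported sequences $e^{sG}$ decays exponentially, while $r$ grows subexponentially. By dominated convergence, $I_j(t)\to0$. We can therefore take $t_j$ so large that
\begin{equation}\label{eq:tj}
I_j(t_j)\leq4^{-j},\quad\varepsilon(t_j)\leq4^{-j},\quad\norm{u^{\lambda_j}}\leq\frac1{24},\quad\lambda_j\geq4r(t_j),\quad\sum_{k\leq t_j}e^{-t_j}\frac{t_j^k}{k!}\geq\frac13 .
\end{equation}
The last condition uses the central limit theorem for the Poisson law. Now \eqref{eq:u} follows from \eqref{eq:bump}, \eqref{eq:tj} and the triangle inequality.

\emph{The lower bound.} Let $\rho=\op00$ and write $\rho_t\chi=(a(t),f(t))$. The master equation gives $\dot f=Gf+az$ with $f(0)=0$. Hence
\begin{equation}\label{eq:duh}
u-f(t)=e^{tG}u+\int_0^t(1-a(t-s))\,e^{sG}z\,ds .
\end{equation}
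Since $\sigma\chi=(1,u)$, both $|1-a(t)|$ and $\norm{u-f(t)}$ are at most $\norm{\chi}\norm{\rho_t-\sigma}_1\leq2\norm{\rho_t-\sigma}_1$. By contractivity we also have $|1-a(t)|\leq\norm{\chi}\norm{\rho-\sigma}_1=2\norm{u}\leq1/12$.

Assume \eqref{eq:false}, fix $j$, and put $t=t_j$. Split $u=u'+u''$ with $u'$ as above, and split $z=-Gu$ accordingly. Keeping the function $a$ fixed, this splits \eqref{eq:duh} as $u-f(t)=w'+w''$. By \eqref{eq:false}, \eqref{eq:submult} and \eqref{eq:tj},
\begin{equation}\label{eq:upper}
\sqrt{r(t)}\,\norm{w''}\leq\sqrt{r(t)}\,\big(\norm{u-f(t)}+\norm{w'}\big)\leq2M\varepsilon(t)+2MI_j(t)\leq4M\,4^{-j}.
\end{equation}

On the other hand, $-e^{sG}Gu''$ has non-negative entries, and its integral over $[0,t]$ is $u''-e^{tG}u''\leq u''$. Thus
\[
\operatorname{Re}w''_n\geq(e^{tG}u'')_n-u''_n/12 .
\]
Suppose $h(n+t)\leq2\lambda_j$. For $i\geq j$ and $0\leq k\leq t$ we have $\frac12\lambda_i^{-1/2}\leq u^{\lambda_i}_{n+k}\leq\lambda_i^{-1/2}$. By \eqref{eq:G} and \eqref{eq:tj},
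\[
\operatorname{Re}w''_n\geq\sum_{i\geq j}2^{-i}\lambda_i^{-1/2}\Big(\frac16-\frac1{12}\Big)\geq\frac{2^{-j}}{12\sqrt{\lambda_j}} .
\]
The number of such $n\geq1$ is $\lfloor h^{-1}(2\lambda_j)-h^{-1}(\lambda_j)\rfloor\geq\lfloor\lambda_j/(2r(t))\rfloor\geq\lambda_j/(4r(t))$. Therefore $\sqrt{r(t)}\norm{w''}\geq2^{-j}/24$. This contradicts \eqref{eq:upper} for large $j$.
\end{proof}

\begin{remark}
By Theorem \ref{thm:sharp}, the power of $1+t$ in \eqref{eq:poly} cannot be replaced by any function of smaller order. The rate $r(t)^{-1/2}$ is optimal in the same sense whenever $r(2t)/r(t)$ is bounded. For other sublinear rate functions, the two theorems leave only the endpoint $c=1$ of \eqref{eq:main} undecided.
\end{remark}

\subsection{Examples}
In both examples, $\Hs$ has the basis $|n\rangle$, $n\geq0$, the number operator is $N$, and $\Lambda=\sum_{n\geq1}\op{n-1}{n}$.

\begin{example}\label{ex:escape}
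We first show that condition (b) of Proposition \ref{prp:noosc} does not give stability on its own. Take $\mathbb{H}=0$, $\mathbb{L}_1=\Lambda$ and $\mathbb{L}_2=\sqrt2\sum_{n\geq1}\op{n+1}{n}$. For bounded $f$, the operator $\cL(f(N))$ is diagonal. Its entry is $0$ at $n=0$ and $f(n-1)+2f(n+1)-3f(n)$ at $n\geq1$. For $V_0=1-4^{-N}$ this gives
\[
\cL(V_0)=-\tfrac32\,4^{-N}(1-\op00).
\]
Hence $\Cs=\{\op00\}$. The eigenvalues of $V_0$ are strictly increasing, its mean is strictly minimal on $\Cs$, and $\tr(\cL(V_0)\rho)<0$ outside $\Cs$.

However, $\cL(2^{-N})=0$. Starting from $(1-s)\op00+s\op11$, the mean of $2^{-N}$ stays equal to $1-s/2$, whereas it equals $1$ on $\Cs$. So $\Cs$ is not locally asymptotically stable. In infinite dimensions, \cite[Theorem 1(2)]{EPW} therefore needs an additional hypothesis. By Theorem \ref{thm:main}, any coercive Lyapunov operator is sufficient.
\end{example}

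\begin{example}
Consider a driven oscillator with saturated damping that is excited in bursts:
\[
\mathbb{H}=\epsilon(\Lambda+\Lambda^\ast),\qquad\mathbb{L}_0=\sqrt{\kappa}\,\Lambda,\qquad\mathbb{L}_k=\sqrt{\nu_k}\,(\Lambda^\ast)^k\quad(k\geq1),
\]
with $\epsilon\in\mathbb{R}$ and $\nu_k\geq0$. Assume that $\sum_kk^\beta\nu_k<\infty$ for some $\beta>1$, and that $2|\epsilon|+\sum_kk\nu_k<\kappa$.

Let $V=(1+N)^\beta$, with eigenvalues $v_n=(1+n)^\beta$. Since $v_{n+k}\leq(1+k)^\beta v_n$, the generator is bounded for $\norm{\cdot}_V$. Bounding the tridiagonal form $i[\mathbb{H},V]$ by its absolute row sums, we find that $\cL(V)$ is dominated by a diagonal form. For $n\geq1$ its entry is
\[
-\kappa(v_n-v_{n-1})+\sum_k\nu_k(v_{n+k}-v_n)+|\epsilon|(v_{n+1}-v_{n-1}).
\]
By dominated convergence, this entry divided by $\beta(1+n)^{\beta-1}$ tends to $-\kappa+\sum_kk\nu_k+2|\epsilon|<0$. Thus \eqref{eq:diff} holds with $\varphi(v)=\gamma v^{1-1/\beta}$ for some $\gamma>0$.

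Suppose there were two invariant states. By contractivity and uniqueness of the Jordan decomposition, the positive and negative parts of their difference would be invariant. The support of a positive invariant operator $\sigma$ is invariant under $\Lambda$, as one sees by compressing $\cL_\ast(\sigma)=0$ to $\ker\sigma$. Take nonzero vectors $f,f'$ in the two orthogonal supports. Since $\Lambda^\ast\Lambda=1-\op00$,
\[
\bar f_kf'_l=\langle\Lambda^kf,\Lambda^lf'\rangle-\langle\Lambda^{k+1}f,\Lambda^{l+1}f'\rangle=0\qquad\text{for all }k,l\geq0,
\]
which is impossible. The invariant state $\sigma$ is therefore unique, and Theorem \ref{thm:main} gives
\[
\norm{\rho_t-\sigma}_1\leq C\sqrt{\tr\big((1+N)^{\beta-1}\rho\big)}\;(1+t)^{-(\beta-1)/2}.
\]
The state $\sigma$ did not have to be computed.
\end{example}

\section{Conclusion}
A drift inequality for a coercive Lyapunov operator gives a rate of convergence in trace norm, up to finitely many oscillating modes, for every initial state with finite mean of $\varphi(V)$. The oscillating modes are absent exactly when the set of invariant density operators is locally asymptotically stable, and in particular when it is a single state. In that case, a linear drift gives exponential stability in the weighted trace norm. A sublinear drift gives the square root of the classical rate, up to an arbitrarily small change of time scale, and no general improvement is possible beyond this change.

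\end{document}
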